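# The Exact Cold-Start Cost of Data Heterogeneity in Local G-ECL for Centralized/Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local Generalized Edge-Consensus Learning (Local G-ECL) corrects local gradients with dual variables. When these start at zero, its known communication bound grows as the 2/3 power of the initial gradient heterogeneity. For smooth non-convex losses, constant step sizes and full participation, we show that the exact exponent is 1/2. With exact gradients and zero edge weights, the complexity on every network is $\Theta(\tau(L\Delta)^{3/4}\zeta^{1/2}/\varepsilon)$, provided that $\zeta$ exceeds an explicit threshold and the accuracy $\varepsilon$ is small. Here $L$ is the smoothness, $\Delta$ the initial gap, $\zeta$ the mean gradient dissimilarity at the initial point, and $\tau$ the total-variation mixing time. The lower bound holds for every step size and for the best iterate, even when the losses differ only by linear terms. The upper bound extends to stochastic gradients. Exponent 1/2 is also exact for zero-initialized SCAFFOLD (option II), K-GT and Local Exact-Diffusion with at least two local steps and no separate global step size, the last with positive semidefinite mixing.**

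***Index Terms*—Data heterogeneity, federated learning, lower bounds, mixing time, primal-dual optimization.**

## I. Introduction

In federated learning (FL), $n$ workers minimize $f=\frac1n\sum_if_i$ by alternating $K$ local updates with one communication round. Heterogeneous data pull the local models apart. SCAFFOLD [3], K-GT [4] and Local Exact-Diffusion (LED) [5] counter this drift with correction variables. So does Local G-ECL, the extension of G-ECL [2] proposed by Tyou et al. [1].

The corrections must first be learned. In the experiments of [4] and the main experiments of [1] they start at zero, which we call a *cold start*. Its cost depends on

$$\zeta_q=\Big(\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^q\Big)^{1/q},\qquad \kappa_q=\frac{\zeta_q}{\sqrt{L\Delta}},\qquad q\in\{1,2\}.$$

After tuning the step size, the analyses in [1] and [5] both give a cost proportional to $\zeta_2^{2/3}$. The complexity in [1, Cor. 5] is stated with the mean $\zeta_1$ instead. This is a stronger claim, since a single outlier can make $\zeta_2/\zeta_1$ of order $\sqrt n$.

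We determine how far these bounds can be improved for constant step sizes and full participation (Table I).

**(C1) A smaller exponent:** We prove an upper bound proportional to $\zeta_q^{1/2}$ for both values of $q$. It allows stochastic gradients and needs no uniform gradient similarity (Theorem 4).

**(C2) A matching lower bound on every network:** We construct losses on which the cold start pushes the workers onto a high plateau that takes many rounds to descend (Theorem 8). For exact gradients, zero edge weights, large $\kappa_1$ and small $\varepsilon$, the bounds match up to absolute constants. The network factor is the mixing time.

**(C3) Consequences for Local G-ECL:** The bound in [1, Cor. 5], read with $\zeta_1$ as printed, fails on expanders. Logarithmically many warm-start rounds, as in [1, Cor. 6], are necessary for that initialization. Nonzero edge weights gain a factor $\sqrt n$ on highly heterogeneous rings. For $K=1$, the one difference between Local G-ECL and SCAFFOLD changes the complexity by an unbounded factor.

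**TABLE I.** Cold-start communication complexity with exact gradients, divided by $L\Delta/\varepsilon$

| Method | Complexity | Conditions |
|---|---|---|
| Gradient tracking [6] | $\tilde O(p^{-1}(1+\kappa_2^2))$ | $K=1$, $W\succeq0$ |
| Local G-ECL, zero edge weights [1, Thm. 4] | $O(p^{-2}+p^{-1}\kappa_2^{2/3})$ | any $W$ |
| LED [5, Thm. 1] | $O(p^{-1}+p^{-2/3}\kappa_2^{2/3})$ | $W\succ0$ |
| **Zero edge weights (Cor. 9)** | $\Theta(\tau\kappa_1^{1/2})$ | any $W$, $\kappa_1\ge\kappa_0$ |
| **Zero edge weights (Cor. 10)** | $O(p^{-1}+p^{-1}\kappa_2^{1/2})$ | $W\succeq0$; attained for $\kappa_2\ge1$ |
| **LED edge weights (Cor. 10)** | $O(p^{-1}+p^{-3/4}\kappa_2^{1/2})$ | $W\succeq0$; attained for $\kappa_2\ge p^{-1/2}$ |

$W$ is the mixing matrix and $p$ its mixing parameter. The threshold $\kappa_0$ is $\tau^2$ in general and $\min\{\tau,\log^2n\}$ for lazy $W$. Lower bounds require small $\varepsilon$. The entries for [1] and [5] result from tuning the step size in the cited theorems.

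## II. Related Works

**Symbols and Notation**

- $J=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$, with $n\ge2$. Logarithms are in base 2.
- $W$ is symmetric and doubly stochastic, with $p=1-\|W-J\|_{2\to2}^2>0$. It is *lazy* if all $W_{ii}\ge1/2$.
- $\theta_r=\|W^r-J\|_{1\to1}$, and $\tau=\min\{r:\theta_r\le1/2\}$ is the mixing time [15]. It lies between $\Omega(1/p)$ and $O(p^{-1}\log n)$.
- For a matrix $X$ with rows $x_i$, $\bar x$ is the mean row and $\|X\|_q=(\frac1n\sum_i\|x_i\|^q)^{1/q}$. The matrix $\mathbf 1y$ has all rows equal to $y$, and $\nabla F(X)$ has rows $\nabla f_i(x_i)$.
- For an $n\times n$ matrix, $|M|_q=\max\{\|M\|_{q\to q},\|M\|_{2\to2}\}$. This equals $\|M\|_{q\to q}$ when $M$ is symmetric.
- $\eta$ is the step size, $\gamma=K\eta$, and $R$ is the number of rounds. Also $x_\pm=\max\{\pm x,0\}$.

### A. Upper Bounds for Corrected Local Updates

For $W\succeq0$, Koloskova et al. [6] obtained the network factor $\tilde O(1/p)$ for gradient tracking. K-GT [4] adds local steps and assumes corrections initialized by global averaging. The closest cold-start bound is that of LED [5], whose initialization term is $\gamma^2L^2\zeta_2^2/(p^2R)$. Momentum with Chebyshev acceleration achieves the network factor $p^{-1/2}$ [9], using a different recursion from the one studied here.

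Our upper bound uses the small-gain technique of [11]. It also uses an idea from inexact convex optimization [10]: summable gradient errors can be charged through the square of their sum.

### B. Algorithm-Specific Lower Bounds

Alghunaim et al. [7] write the disagreement of gradient tracking as an exact convolution and obtain sharp noise terms for strongly convex losses. Our gains $\Gamma_2$ and $V$ below are analogues of theirs. Tovmasyan et al. [8] prove sharp rates for warm-started SCAFFOLD (option I) under Hessian similarity.

Our construction uses asymmetric curvature to turn a centered spread into a drift of the mean, a device from lower bounds for Local SGD [12], [13]. Separate instances for small and large step sizes are also standard [12], [14].

### C. Remaining Issues in Related Works

**(P1)** These works do not determine whether the exponent 2/3 belongs to the algorithms or to their analysis.

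**(P2)** They do not determine whether $\zeta_1$ controls the cost, or which network parameter accompanies it.

## III. Local G-ECL and Its Response to a Cold Start

### A. Local G-ECL in Matrix Form

Let $G_t$ collect the stochastic gradients at the local models $X_t$, and let $\hat G^r=\frac1K\sum_{k<K}G_{rK+k}$. Start from $X^0=\mathbf 1x_0$ and dual variables $\Lambda^0$ with zero mean. Algorithm 1 of [1] is

$$\begin{aligned}
X_{rK}&=X^r,\qquad X_{rK+k}=WX^r-\eta\sum_{j<k}(G_{rK+j}-\Lambda^r)\quad(1\le k<K),\\
X^{r+1}&=WX^r-\gamma(\hat G^r-\Lambda^r),\\
\Lambda^{r+1}&=W\Lambda^r+(I-W)\hat G^r-\gamma^{-1}AWX^r.
\end{aligned}\tag{1}$$

Here $A$ is the graph Laplacian with symmetric edge weights $\gamma\alpha_{i|j}/2$. We regard $A$ as fixed when $\eta$ is tuned. The experiments in [1] use $A=0$.

The *fresh variant* uses $X_{rK}=WX^r$ and is otherwise identical. Direct substitution identifies it with three known methods:

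- For $A=0$, it is K-GT with communication step size 1.
- For $A=I-W$, it is LED with $\beta=1/K$, whose dual variable is $-\gamma\Lambda^r$.
- For $W=J$, it is SCAFFOLD (option II) with server step size 1 [1, Prop. 2].

All results apply to both variants, except that **lower bounds for the fresh variant require $K\ge2$**.

Replacing $f_i$ by $f_i-\langle\lambda_i^0,\cdot\rangle$ and $\Lambda^r$ by $\Lambda^r-\Lambda^0$ preserves $f$ and all models. We therefore take $\Lambda^0=0$ until Corollary 11.

### B. Response Matrices and Their Connection to Mixing Time

Define $M_r=0$ for $r<0$, $M_0=\Pi$, and

$$M_{r+1}=2WM_r-(W+A)WM_{r-1}\qquad(r\ge0).$$

Call $(W,A)$ *stable* if $M_r\to0$. The convergence is then geometric. Put

$$S_q=\sum_{r\ge0}|M_r|_q,\qquad \Gamma_q=\sum_{r\ge0}|M_r-M_{r-1}|_q,\qquad V=\sum_{r\ge0}|M_r-M_{r-1}|_2^2 .$$

For a nonzero $v\in\mathbb R^n$ with zero mean, let $S_v=\sum_r\|M_rv\|_1$. Let $N_v$ be the least $N$ with $\sum_{r\ge N}\|M_rv\|_1\le S_v/1000$, and set $\Gamma_v=\Gamma_1+N_v\ge2$.

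*Proposition 1:* The mean satisfies $\bar x_{t+1}=\bar x_t-\eta\bar G_t$. The disagreement is a linear function $\Pi X_t=(\mathcal TG)_t$ of $(\Pi G_s)_{s<t}$. With $P^r=\Pi X^r$ and $\hat G^{-1}=0$,

$$P^{r+1}=-\gamma\sum_{s\le r}M_{r-s}(\hat G^s-\hat G^{s-1})=-\gamma\sum_{s\le r}(M_{r-s}-M_{r-s-1})\hat G^s,\tag{2}$$

$$(\mathcal TG)_{rK+k}=\Big(1-\frac kK\Big)WP^r+\frac kKP^{r+1}-\eta\,\Pi\sum_{j<k}(G_{rK+j}-\hat G^r)\tag{3}$$

for $1\le k<K$. At $k=0$ the value is $P^r$, or $WP^r$ for the fresh variant.

*Proof:* The dual variables keep zero mean, which gives the first claim. Eliminating them from (1) gives

$$X^{r+2}=2WX^{r+1}-(W+A)WX^r-\gamma(\hat G^{r+1}-\hat G^r).$$

The matrix $\Pi$ commutes with $W$ and $A$. Since $P^0=0$ and $P^1=-\gamma\Pi\hat G^0$, (2) follows by induction. Substituting $\gamma\Lambda^r=X^{r+1}-WX^r+\gamma\hat G^r$ in (1) gives (3). ∎

*Proposition 2:* The following pairs are stable and satisfy the stated bounds, with absolute constants.

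(a) Let $A=0$. Then $S_1,\Gamma_1=O(\tau^2)$. Some zero-mean $v$ with $\|v\|_1=1$ has $S_v\ge\tau^2/8$ and $N_v=O(\tau)$. For lazy $W$, $\Gamma_1=O(\tau\min\{\sqrt\tau,\log n\})$.

(b) Let $W\succeq0$ and $A\in\{0,I-W\}$. Then $\Gamma_2,V=O(1/p)$. Moreover $S_2=O(p^{-2})$ for $A=0$, and $S_2=O(p^{-3/2})$ for $A=I-W$.

(c) In (b), let $n\ge3$. Let $W$ be $wI+(1-w)J$ with $0\le w<1$, or the ring with weights $(\frac14,\frac12,\frac14)$. Some zero-mean $v$ with $\|v\|_2=1$ has $\Gamma_v=O(1/p)$, and $S_v=\Omega(p^{-2})$ or $\Omega(p^{-3/2})$, respectively for the two choices of $A$.

The proof is in Appendix A.

## IV. Analysis of Local G-ECL

### A. Theoretical Assumptions

*Assumption 1 (Network):* $(W,A)$ is stable. This always holds for $A=0$.

*Assumption 2 (Smoothness and gap):* Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

*Assumption 3 (Noise):* Given the past, the rows of $\Xi_t=G_t-\nabla F(X_t)$ are independent and centered, with second moments at most $\sigma^2$.

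### B. Convergence Rate and Communication Complexity

Complete proofs are in Appendix B.

*Proof sketch:* For $A=0$, a cold start spreads the workers by about $\gamma\tau\zeta_1$ for about $\tau$ rounds. This moves their mean by about $L\gamma^2\tau^2\zeta_1$. Such a displacement is harmless if it is below $\sqrt{\Delta/L}$, that is, if $\gamma L\lesssim1/(\tau\sqrt{\kappa_1})$. To make this precise, we measure the cold-start error in $\ell_1$ over time and all other errors in $\ell_2$.

Fix $q\in\{1,2\}$. For sequences indexed by $0\le t<KR$, write $\|G\|_{a,q}=(\sum_t\|G_t\|_q^a)^{1/a}$. Let $(\partial G)_t=G_t-G_{t-1}$, with $G_t=0$ for $t<0$. For vector sequences, $\|g\|^2=\sum_t\|g_t\|^2$.

*Lemma 1 (Descent lemma):* Suppose that Assumption 2 holds and $\eta L\le1$. Let $y_0=x_0$, $g_t=\nabla f(y_t)$ and $y_{t+1}=y_t-\eta(g_t+a_t+b_t)$. Then

$$\eta\|g\|^2\le4\Delta+6L\Big(\eta\sum_t\|a_t\|\Big)^2+2\eta\|b\|^2 .$$

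*Lemma 2 (Disagreement):* Under Assumptions 1 and 3, in each of the norms $\|\cdot\|_{1,q}$ and $\|\cdot\|_{2,2}$, every sequence $G$ satisfies

$$\|\mathcal TG\|\le3\gamma\Gamma_q\|G\|,\qquad\|\mathcal TG\|\le5\gamma KS_q\|\partial G\| .$$

Moreover, $\mathbb E\|(\mathcal T\Xi)_t\|_2^2\le4\gamma^2V\sigma^2/K$.

*Lemma 3 (Error splitting):* Suppose that Assumptions 1–3 hold and

$$12\gamma L\big(\Gamma_q+\sqrt{S_q}\big)\le1.\tag{4}$$

Let $\omega_0=0$ and $\omega_{t+1}=(1-\eta L)\omega_t-\eta\bar\Xi_t$. On every sample path, $y_t=\bar x_t-\omega_t$ obeys the recursion of Lemma 1 with

$$\eta\sum_t\|a_t\|\le10\gamma^2LS_q\zeta_q,\qquad\|b\|\le\tfrac1{12}\|g\|+4L\|\omega\|+2L\|\mathcal T\Xi\|_{2,2}.$$

These lemmas give the following rate.

***Theorem 4 (Convergence rate):*** Under Assumptions 1–3 and (4),

$$\frac1{KR}\sum_{t<KR}\mathbb E\|\nabla f(\bar x_t)\|^2=O\Big(\frac{\Delta}{\gamma R}+\frac{\gamma^3L^3S_q^2\zeta_q^2}{R}+\frac{\gamma L\sigma^2}{nK}+\frac{\gamma^2L^2V\sigma^2}{K}\Big).\tag{5}$$

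*Corollary 5 (Communication complexity):* Under Assumptions 1–3, for $\varepsilon\le L\Delta$ and a suitable $\eta$, the left side of (5) is at most $\varepsilon$ after

$$R=O\Big(\frac{L\Delta}{\varepsilon}\Big(\Gamma_q+\sqrt{S_q}+\sqrt{S_q\kappa_q}\Big)+\frac{L\Delta\sigma\sqrt V}{\sqrt K\,\varepsilon^{3/2}}+\frac{L\Delta\sigma^2}{nK\varepsilon^2}\Big)$$

rounds.

### C. Lower Bound and Exact Complexity

Complete proofs are in Appendix C. Throughout this subsection, Assumption 1 holds, gradients are exact, $x_0=0$, and $v\ne0$ has zero mean.

*Proof sketch:* Define $\phi$ by

$$\phi(0)=0,\qquad\phi'(x)=h\min\{x,(\delta-x)_+\}.\tag{6}$$

It has a quadratic wall on $x\le0$ and a plateau of height $H=h\delta^2/4$ on $x\ge\delta$. The cold start drives some workers into the wall, which pushes the mean to the right. The workers then reach consensus on the plateau. A second coordinate makes the descent from the plateau slow.

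*Lemma 6 (Reaching the plateau):* Let $\gamma_0,h,\zeta>0$ satisfy $\nu:=\gamma_0h\le c_0/\Gamma_v$, where $c_0=10^{-5}$. Put $\delta=\gamma_0\nu\zeta S_v/100$ and $f_i(x)=\phi(x)+\zeta v_ix$. There is an integer $r_0\ge1$, depending only on $(W,A,v,\nu)$, such that for all $\gamma\in[\gamma_0,2\gamma_0]$,

$$x_{i,t}\ge\delta\qquad\text{for all }i\text{ and all }t\ge Kr_0 .$$

*Lemma 7 (Slow descent):* In the setting of Lemma 6, suppose that $h\le L/2$ and

$$\varepsilon\le\min\{\Delta,H\}\cdot\min\{L/128,\ 1/(32\gamma_0r_0)\}.\tag{7}$$

There is an $L$-smooth $f(x,y)$ with $f(0)-\min f\le\Delta$ and the following property. For $f_i=f+\zeta v_ix$ and every $\gamma\in[\gamma_0,2\gamma_0]$, all local models and their mean have $\|\nabla f\|^2\ge4\varepsilon$ as long as

$$\frac tK\le\frac{H}{16\gamma_0\varepsilon}=\frac{\nu^3\zeta^2S_v^2}{640000\,\varepsilon}.$$

***Theorem 8 (Lower bound):*** Fix $K$ and $L,\Delta,\zeta>0$. Put $\kappa=\zeta/\sqrt{L\Delta}$ and

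$$B=\min\big\{(S_v\kappa)^{1/2},\ (S_v\kappa)^2/\Gamma_v^3\big\}.$$

There are an absolute constant $c>0$ and an $\varepsilon_0>0$ independent of $\eta$ such that the following hold for $\varepsilon\le\varepsilon_0$.

(i) For every $\eta>0$, there are an $L$-smooth $f$ on $\mathbb R^2$ with $f(0)-\min f\le\Delta$ and a unit vector $e$ such that the run on $f_i=f+\zeta v_i\langle e,\cdot\rangle$ satisfies

$$\|\nabla f(\bar x_t)\|^2>\varepsilon\quad\text{and}\quad\min_i\|\nabla f(x_{i,t})\|^2>\varepsilon\qquad\text{whenever}\quad\frac tK\le\frac{cBL\Delta}{\varepsilon}.$$

If only step sizes with $K\eta L\le1$ are considered, $\varepsilon_0$ in this part is also independent of $K$.

(ii) If $S_v\kappa\ge\Gamma_v^2\log^{2/3}(K\Gamma_v)$, a single finite-dimensional instance of this form has that property for all $\eta>0$ simultaneously.

These instances have $\zeta_q=\zeta\|v\|_q$, and each $\nabla f_i-\nabla f$ is constant. Assuming the same dissimilarity bound at every point, or assuming Hessian similarity, therefore cannot remove the cost. By (ii), neither can tuning $\eta$ on the instance.

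Let $R_q^*$ be the least $R$ for which some constant step size makes the left side of (5) at most $\varepsilon$ on all noiseless instances satisfying Assumption 2 and $\kappa_q\le\kappa$. In the next three corollaries, $\varepsilon$ is sufficiently small given the other parameters.

***Corollary 9 (Exact complexity on every network):*** Let $A=0$. Suppose that $\kappa\ge\tau^2$, or that $W$ is lazy and $\kappa\ge\min\{\tau,\log^2n\}$. Then, with absolute constants,

$$R_1^*=\Theta\Big(\frac{\tau\sqrt\kappa\,L\Delta}{\varepsilon}\Big)=\Theta\Big(\frac{\tau(L\Delta)^{3/4}\zeta^{1/2}}{\varepsilon}\Big).$$

*Corollary 10 (Mean-square heterogeneity):* Let $W\succeq0$. Then

$$R_2^*=\frac{L\Delta}{\varepsilon}\cdot\begin{cases}O(p^{-1}+p^{-1}\sqrt\kappa),&A=0,\\ O(p^{-1}+p^{-3/4}\sqrt\kappa),&A=I-W.\end{cases}$$

On the networks of Proposition 2(c), these bounds are tight for $\kappa\ge1$ and $\kappa\ge p^{-1/2}$, respectively.

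*a) Necessity of the warm-start rounds:* The warm start of [1, Cor. 6] spends $\tilde r$ rounds to set $\Lambda^0=(I-W^{\tilde r})\nabla F(X^0)$.

*Corollary 11:* Let $A=0$ and $p<1$. For every $C_1$ there is $C_2=C_2(W,C_1)$ with the following property. If

$$\tilde r\le\frac{2\log(\kappa/C_2)}{\log(1/(1-p))},$$

then every step size needs more than $C_1L\Delta/\varepsilon$ rounds on some instance with $\kappa_1=\kappa$.

For $p\le1/2$, removing the dependence on heterogeneity thus requires $\Omega(p^{-1}\log(\kappa/C_2))$ warm-start rounds.

### D. Comparison With the Previous Results

*a) Decentralized settings:* The heterogeneity term in (5) is cubic in $\gamma$, whereas those in [1, Thm. 4] and [5, Thm. 1] are quadratic. For LED,

$$p^{-3/4}\kappa^{1/2}=(p^{-1})^{1/4}\,(p^{-2/3}\kappa^{2/3})^{3/4}.$$

Our bound is therefore never larger in order than that of [5]. It is smaller when $\kappa\gg p^{-1/2}$, which is the range where heterogeneity dominates.

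For $A=0$ and $W\succeq0$, Corollary 5 also replaces the two factors $p^{-2}$ in [1, Cor. 5] by $p^{-1}$ and $p^{-1/2}$. These match the factors already known for LED. We do not claim lower bounds for the noise terms.

*b) Centralized settings:* For $W=J$ we have $\tau=1$. Corollary 9 gives $\Theta(\sqrt\kappa\,L\Delta/\varepsilon)$ for all $\kappa\ge1$. This covers centralized Local G-ECL for every $K$, and zero-initialized SCAFFOLD (option II, server step size 1) for $K\ge2$.

## V. Examples

In these examples gradients are exact and $\varepsilon$ is sufficiently small.

*a) One outlier on an expander:* Take the lazy random walks on a family of 3-regular expanders [16], so that $p$ is bounded below. A walk reaches at most $4^r$ vertices in $r$ steps, hence $\tau=\Theta(\log n)$. Let $A=0$, $L=\Delta=1$ and $\zeta_1=\tau^2$.

The bound in [1, Cor. 5] is then $O(\log^{4/3}n/\varepsilon)$, while Corollary 9 gives $\Theta(\log^2n/\varepsilon)$. For fixed $K$ and large $n$, Theorem 8(ii) supplies one such instance for all step sizes. In it, all workers but one have the same loss. This does not contradict [1, Thm. 4], which uses the mean square and yields the corollary with $\zeta_2$ in place of $\zeta_1$.

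*b) Edge weights on a ring:* On the ring of Proposition 2(c), $p=\Theta(n^{-2})$. For $\kappa\ge n$, zero edge weights give $R_2^*=\Theta(n^2\sqrt\kappa\,L\Delta/\varepsilon)$. The weights $\alpha_{i|j}=2W_{ij}/\gamma$ give $\Theta(n^{3/2}\sqrt\kappa\,L\Delta/\varepsilon)$. In the bound of [1], edge weights appear only as a cost.

*c) The first gradient of a round:* Let $W=J$ and $K=1$. The server model of SCAFFOLD follows gradient descent on $f$ and needs $O(L\Delta/\varepsilon)$ rounds for any data. Local G-ECL evaluates its gradients before averaging and needs $\Theta(\sqrt\kappa\,L\Delta/\varepsilon)$ rounds for $\kappa\ge1$. The difference set aside in [1, Prop. 2] thus costs a factor $\sqrt\kappa$.

## VI. Conclusion

For constant step sizes, large heterogeneity and small $\varepsilon$, the cold-start cost of Local G-ECL grows as the square root of the initial gradient dissimilarity. With zero edge weights and mean dissimilarity, its network factor is the mixing time on every network. The lower bounds concern recursion (1). They do not cover step-size schedules, momentum or a separate global step size. Below the stated heterogeneity thresholds, our bounds need not match.

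## Appendix: Proofs

### A. Proof of Proposition 2

**(a)** For $A=0$, $M_r=(r+1)(W^r-J)$. Submultiplicativity and $\theta_r\le2$ give $\theta_r\le4\cdot2^{-r/\tau}$. Hence $\Gamma_1\le2S_1=O(\tau^2)$.

Since $\theta_0\ge1$, we have $\tau\ge1$. Choose a column $j$ of $W^{\tau-1}-J$ whose absolute sum exceeds $1/2$, and put $v=(ne_j-\mathbf 1)/\theta_0$. Then $\|v\|_1=1$. Since $W$ does not increase $\|\cdot\|_1$, we have $\|W^rv\|_1\ge1/4$ for $r<\tau$. Thus $S_v\ge\tau^2/8$. The bound on $\theta_r$ then gives $N_v=O(\tau)$.

Now let $W$ be lazy, so that $W=(I+P)/2$ with $P$ doubly stochastic. We claim that

$$\|(I-W)W^m\|_{1\to1}=O\Big(\min\Big\{\frac1{\sqrt{m+1}},\frac{\log n}{m+1}\Big\}\Big).\tag{8}$$

Both bounds follow by classical arguments. For the first,

$$(I-W)W^m=2^{-m-1}\sum_j\Big[\binom mj-\binom m{j-1}\Big]P^j,$$

and the absolute values of the coefficients sum to $2^{-m}\binom m{\lfloor m/2\rfloor}$.

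For the second, fix $s\in\{\pm1\}^n$ and an index $j$, and let $g(z)=s^\top(W+z(I-W))^{m+1}e_j$. For $z\in[-1,1]$ the matrix is doubly stochastic, so $|g|\le1$. For complex $|z|\le1$ it is normal with eigenvalues in the unit disc, so $|g|\le\sqrt n$. On each half-disc, the harmonic measure of the arc is

$$\frac2\pi\Big|\arg\frac{1+z}{1-z}\Big|\le2|z|.$$

The maximum principle for $\log|g|$ gives $|g(z)|\le n^{|z|}$. Cauchy's estimate at radius $1/(2\log n)$ yields $|g'(0)|\le3\log n$. Since $g'(0)=(m+1)s^\top(I-W)W^me_j$, (8) follows.

For $r\ge1$, $M_r-M_{r-1}=(W^r-J)-r(I-W)W^{r-1}$. With $m=\lfloor(r-1)/2\rfloor$, its norm is at most

$$\theta_r+r\,\theta_{r-1-m}\|(I-W)W^m\|_{1\to1}.$$

Summing over $r$ proves the bound on $\Gamma_1$.

**(b)** On a zero-mean eigenvector with eigenvalue $w\in[0,1)$, $M_r$ acts as the scalar

$$m_r=(r+1)w^r\quad(A=0),\qquad m_r=w^{r/2}\frac{\sin((r+1)\varphi)}{\sin\varphi}\quad(A=I-W),\tag{9}$$

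where $\cos\varphi=\sqrt w$. For $r\ge1$, the difference $m_r-m_{r-1}$ equals $w^r-r(1-w)w^{r-1}$ in the first case and $w^{(r-1)/2}\cos((r+1)\varphi)$ in the second. Since $r(1-\sqrt w)w^{(r-1)/2}\le1$, in both cases

$$|m_r-m_{r-1}|\le2w^{(r-1)/2}.\tag{10}$$

Now use $w\le\sqrt{1-p}$ and $\sin\varphi=\sqrt{1-w}$, and sum over $r$.

**(c)** Take $v_i=\sqrt2\cos(2\pi i/n)$. In both networks it is an eigenvector with $w=\sqrt{1-p}$. It has $\|v\|_2=1$ and $\|v\|_1\ge1/\sqrt2$.

For $A=0$, $\sum_rm_r=(1-w)^{-2}$. For $A=I-W$, evaluating $\sum_rm_rz^r=(1-2wz+wz^2)^{-1}$ at $z=e^{-\mathrm i\varphi}$ gives

$$\sum_r|m_r|\ge\frac1{(1-\sqrt w)\,|1-\sqrt we^{-2\mathrm i\varphi}|}\ge\frac1{3(1-w)^{3/2}}.$$

This proves the bounds on $S_v$. The tails in (9) then give $N_v=O(1/p)$.

For $W=wI+(1-w)J$, we have $M_r=m_r\Pi$, so $\Gamma_1\le2\Gamma_2$. On the ring, the eigenvalues are $\cos^2(\pi k/n)\le e^{-\pi^2k^2/n^2}$ for $|k|\le n/2$. A circulant matrix satisfies $\|M\|_{1\to1}\le\|M\|_F$. By (10), for $r\ge1$,

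$$|M_{r+1}-M_r|_1^2\le8\sum_{k\ge1}e^{-\pi^2k^2r/n^2}=O\big(nr^{-1/2}e^{-r/n^2}\big).$$

Summing the square roots gives $\Gamma_1=O(n^2)=O(1/p)$. ∎

### B. Proofs of the Upper Bounds

*Proof of Lemma 1:* Put $F_t=f(y_t)-\inf f$, $F^*=\max_{t\le KR}F_t$ and $\varrho=\eta\sum_t\|a_t\|$. Let $y'=y_t-\eta(g_t+b_t)$. Smoothness at $y_t$ and at $y_{t+1}$ gives

$$f(y')\le f(y_t)-\tfrac\eta2\|g_t\|^2+\tfrac\eta2\|b_t\|^2,$$

$$f(y_{t+1})\le f(y')+\eta\|a_t\|\|g_{t+1}\|+\tfrac L2\eta^2\|a_t\|^2.$$

Also $\|g_{t+1}\|^2\le2LF^*$. Summing, for every $t\le KR$,

$$F_t+\frac\eta2\sum_{s<t}\|g_s\|^2\le Q:=\Delta+\frac\eta2\|b\|^2+\varrho\sqrt{2LF^*}+\frac L2\varrho^2 .$$

Thus $F^*\le Q$, and so $\varrho\sqrt{2LF^*}\le Q/2+L\varrho^2$. It follows that $Q\le2\Delta+\eta\|b\|^2+3L\varrho^2$. Finally, $\eta\|g\|^2\le2Q$. ∎

*Proof of Lemma 2:* Work in the worker norm $\|\cdot\|_q$ or $\|\cdot\|_2$. Write $[G]_r=\frac1K\sum_{k<K}\|G_{rK+k}\|$, and let $*$ denote convolution over rounds.

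The terms of (3) involving $P$ have norm at most $\|P^r\|+\|P^{r+1}\|$, and so does the value at $k=0$. The last sum in (3) is a combination of the round's gradients with coefficients in $[-1,1]$. The second form of (2) therefore gives

$$\|(\mathcal TG)_{rK+k}\|\le\gamma\,(u*[G])_r,\tag{11}$$

where

$$u_r=|M_r-M_{r-1}|_q+|M_{r-1}-M_{r-2}|_q+\mathbb 1_{r=0}|\Pi|_q,\qquad\sum_ru_r\le3\Gamma_q.$$

Next,

$$\|\hat G^s-\hat G^{s-1}\|\le K([\partial G]_s+[\partial G]_{s-1}),\qquad\|G_{rK+j}-\hat G^r\|\le K[\partial G]_r.$$

The first form of (2) gives $\|(\mathcal TG)_{rK+k}\|\le\gamma K(u'*[\partial G])_r$ for a nonnegative kernel $u'$ of total mass at most $4S_q+|\Pi|_q\le5S_q$. Young's convolution inequality and Jensen's inequality within each round prove both norm bounds.

For the input $\Xi$, orthogonality of martingale differences in the second form of (2) gives $\mathbb E\|P^r\|_2^2\le\gamma^2V\sigma^2/K$. The last term of (3) has second moment at most $\eta^2K\sigma^2=\gamma^2\sigma^2/K$. Since $V\ge1$, Minkowski's inequality in (3) finishes the proof. ∎

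*Proof of Lemma 3:* Fix a sample path, and let $D_t=\nabla F(X_t)-\nabla F(\mathbf 1y_t)$. By Proposition 1,

$$y_{t+1}=y_t-\eta(g_t+\bar D_t-L\omega_t).\tag{12}$$

If two vectors satisfy $\|w\|\le L\|u\|$, some linear map of norm at most $L$ sends $u$ to $w$. Hence there are maps $\mathcal H_t,\mathcal H'_t$, acting linearly on each row with norm at most $L$, such that

$$D_t=\mathcal H_t(\Pi X_t+\mathbf 1\omega_t),\qquad\nabla F(\mathbf 1y_{t+1})-\nabla F(\mathbf 1y_t)=\mathcal H'_t\mathbf 1(y_{t+1}-y_t).$$

We hold these maps fixed. Define $(\mathcal Ju)_t=-\eta\sum_{s<t}\mathcal H'_s\mathbf 1u_s$. In both norms of Lemma 2, $\partial\mathcal J$ has norm at most $\eta L$, so $\mathcal{TJ}$ has norm at most $5\gamma^2LS_q$. By (12),

$$G=\nabla F(X^0)+\mathcal J(g+\bar D-L\omega)+D+\Xi .$$

Let $Z$ be the constant sequence $\Pi\nabla F(X^0)$, and define the linear operator $\mathcal KD=\mathcal{HT}(D+\mathcal J\bar D)$. Then

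$$(I-\mathcal K)D=\mathcal{HT}Z+\mathcal H\big[\mathcal{TJ}(g-L\omega)+\mathcal T\Xi+\mathbf 1\omega\big].\tag{13}$$

By (4), $\|\mathcal K\|\le3\gamma L\Gamma_q+5\gamma^2L^2S_q<1/2$ in both norms. Write $D=D'+D''$, where $D'$ and $D''$ are the images under $(I-\mathcal K)^{-1}$ of the two terms on the right of (13). Since $\|\partial Z\|_{1,q}=\zeta_q$,

$$\|D'\|_{1,q}\le10\gamma KLS_q\zeta_q.$$

Since $10\gamma^2L^2S_q\le1/12$,

$$\|D''\|_{2,2}\le\tfrac1{12}(\|g\|+L\|\omega\|)+2L\|\mathcal T\Xi\|_{2,2}+2L\|\omega\|.$$

Take $a=\bar D'$ and $b=\bar D''-L\omega$. ∎

*Proof of Theorem 4:* Insert Lemma 3 in Lemma 1 and absorb the multiple of $\|g\|^2$ on the right. Using $\|\nabla f(\bar x_t)\|\le\|g_t\|+L\|\omega_t\|$, we obtain on every path

$$\eta\sum_t\|\nabla f(\bar x_t)\|^2=O\big(\Delta+\gamma^4L^3S_q^2\zeta_q^2+\eta L^2\|\omega\|^2+\eta L^2\|\mathcal T\Xi\|_{2,2}^2\big).$$

Assumption 3 gives

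$$\mathbb E\|\omega_t\|^2\le\frac{\eta^2\sigma^2}{n(1-(1-\eta L)^2)}\le\frac{\eta\sigma^2}{nL}.$$

Take expectations, apply the noise bound of Lemma 2, and divide by $\gamma R$. ∎

*Proof of Corollary 5:* For a large absolute constant $C$, choose

$$\frac1{\gamma L}=C\Big(\Gamma_q+\sqrt{S_q}+\sqrt{S_q\kappa_q}+\sigma\sqrt{\frac V{K\varepsilon}}+\frac{\sigma^2}{nK\varepsilon}\Big).$$

Then (4) holds, $\gamma^4L^3S_q^2\zeta_q^2\le\Delta$, and the noise contributes at most $\varepsilon/2$ to (5). Hence $R=O(\Delta/(\gamma\varepsilon))$ suffices. An upper bound on $\kappa_q$ may be used in place of $\kappa_q$. ∎

### C. Proofs of the Lower Bounds

*Proof of Lemma 6:* Let $E_t=\Pi X_t$, and let $E^0=\mathcal T(\zeta v)$ be the response to the constant input $\zeta v$. Put $Q=\gamma^2h\zeta S_v\ge100\delta$.

*Step 1: $E$ is close to $E^0$.* Since $\mathcal T$ annihilates sequences with equal rows,

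$$E-E^0=\mathcal T\big(\phi'(X)-\mathbf 1\phi'(\bar x)\big).$$

At time $t$ this input has $\|\cdot\|_1$-norm at most $h\|E_t\|_1$. By (2) and (3), $\|E^0_{rK+k}\|_1\le\gamma\zeta s_r$, where $s_r=\|M_rv\|_1+\|M_{r-1}v\|_1$.

Let $e_r=\max_{k<K}\|E_{rK+k}\|_1$. Then (11) with $q=1$ gives $e\le\gamma\zeta s+2\nu\,u*e$. The kernel $2\nu u$ has mass at most $6c_0<1/2$. Iterating this inequality on any finite range of rounds yields

$$e\le\gamma\zeta\mu,\qquad\mu:=\sum_{j\ge0}(2\nu u)^{*j}*s,\qquad\sum_r\mu_r\le4S_v.\tag{14}$$

Using (11) once more,

$$\eta h\sum_t\|E_t\|_1\le4Q,\qquad\eta h\sum_t\|E_t-E_t^0\|_1\le24c_0Q.\tag{15}$$

*Step 2: The spread is large at first and small afterwards.* In round $r$, $E^0$ is given by the affine function

$$z(k)=-\gamma\zeta\big[(1-k/K)WM_{r-1}+(k/K)M_r\big]v.$$

This holds for $1\le k\le K$ in (1), and for $0\le k<K$ in the fresh variant. We use the identity $z(K)=2z(K-j)-z(K-2j)$. Take norms and sum over $0\le j<K/2$ in the first case, and over $1\le j\le K/2$ in the second, where $K\ge2$. There are at least $K/3$ values of $j$ in either case. Summing over the respective range of $k$ therefore gives

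$$\frac1K\sum_k\|z(k)\|_1\ge\frac{\gamma\zeta}9\|M_rv\|_1 .$$

Let $T_1=(N_v+1)K$. The definition of $N_v$ and (15) imply

$$\eta h\sum_{t<T_1}\|E_t\|_1\ge0.11Q,\qquad\eta h\sum_{t\ge T_1}\|E_t\|_1\le0.003Q.\tag{16}$$

*Step 3: The mean reaches the plateau.* The linear terms cancel in the mean, so $\bar x_{t+1}=\bar x_t-\frac\eta n\sum_i\phi'(x_{i,t})$. Since $|\phi'(x)|\le h|x|$,

$$|\bar x_{t+1}|\le(1+\eta h)|\bar x_t|+\eta h\|E_t\|_1.$$

Also $\eta hT_1\le2\nu\Gamma_v\le2c_0$. By (15), $|\bar x_t|\le5Q$ for $t\le T_1$.

By (6), $-\phi'(x)\ge h(x_--\delta/2)$. Since $E_t$ has zero mean, $\frac1n\sum_i(x_{i,t})_-\ge\frac12\|E_t\|_1-|\bar x_t|$. Summing the updates and using (16),

$$\bar x_{T_1}\ge0.055Q-2c_0(5Q+\delta/2)\ge0.05Q.$$

*Step 4: All workers stay there.* While $\bar x_t\ge\delta$, we have $\phi'(\bar x_t)=0$ and hence $|\bar x_{t+1}-\bar x_t|\le\eta h\|E_t\|_1$. By (16) and induction, $\bar x_t\ge0.047Q\ge2\delta$ for all $t\ge T_1$.

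By (14), in round $r$ we have $|x_{i,t}-\bar x_t|\le2n\gamma_0\zeta\mu_r$. This is at most $\delta$ once $\mu_r\le\nu S_v/(200n)$. The sequence $\mu$ tends to zero and depends only on $(W,A,v,\nu)$. Choose $r_0>N_v$ so that this inequality holds for all $r\ge r_0$. ∎

*Proof of Lemma 7:* Put $\beta=2\sqrt\varepsilon$ and $\ell=\min\{\Delta,H\}/(4\beta)$. For an interval $I$, define

$$\chi_I(y)=\big(1-\operatorname{dist}(y,I)/\ell\big)_+,\qquad\Psi_I(y)=\int_y^\infty\chi_I.$$

With $I_1=[0,2\ell]$ and $I_2=[2\ell,\ell+H/\beta]$, set

$$f(x,y)=\frac h2x_-^2+\beta\Psi_{I_1}(y)+\frac{\phi(x_+)}H\,\beta\Psi_{I_2}(y).$$

Then $\min f=0$ and $f(0,0)=5\beta\ell/2\le\Delta$. Also $0\le\beta\Psi_{I_2}\le H$, with equality on the right for $y\le\ell$.

The gradient is locally Lipschitz. By (7), almost everywhere,

$$|f_{xx}|\le h\le L/2,\qquad|f_{yy}|\le2\beta/\ell\le L/4,\qquad|f_{xy}|\le\beta\sqrt{h/H}\le L/8.$$

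Thus $f$ is $L$-smooth. Two regions matter:

- If $0\le y\le\ell$, then $\nabla f=(\phi'(x),-\beta)$.
- If $x\ge\delta$ and $0\le y\le\ell+H/\beta$, then $f_x=0=\phi'(x)$, and $f_y\in[-2\beta,-\beta]$ does not depend on $x$.

We show by induction that the $x$-coordinates follow the run of Lemma 6 and that all workers share one $y$-coordinate. By Proposition 1, a common $y$-coordinate is preserved as long as the $y$-gradients agree.

For $t\le Kr_0$, we have $y_t=\beta\eta t\le2\beta\gamma_0r_0\le\ell$ by (7), so all workers are in the first region. Afterwards Lemma 6 gives $x_{i,t}\ge\delta$, so they are in the second region as long as $y_t\le H/\beta$. Since $0\le y_t\le2\beta\eta t$, this holds for $t/K\le H/(16\gamma_0\varepsilon)$.

Both regions are convex. Hence $|f_y|\ge\beta$ at every local model and at the mean during this time. ∎

*Proof of Theorem 8:* (i) Take $e=(1,0)$ and $\nu=c_0/\max\{\sqrt{S_v\kappa},\Gamma_v\}$. There are three cases.

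*Small steps, $\gamma L<2\nu$.* Use $f=\beta\Psi_{[0,2\ell]}(y)$ with $\beta=2\sqrt\varepsilon$ and $\ell=\Delta/(4\beta)$. Its gap is at most $\Delta$, and it is $L$-smooth for $\varepsilon\le L\Delta/16$. The common $y$-coordinate follows gradient descent. The gradient norm equals $\beta$ as long as $t/K\le\Delta/(8\gamma\varepsilon)$. This number exceeds $L\Delta/(16\nu\varepsilon)\ge BL\Delta/\varepsilon$.

*Intermediate steps, $2\nu\le\gamma L\le2K$.* Apply Lemma 7 with $\gamma_0=\gamma$ and $h=\nu/\gamma\le L/2$. The identity $\nu^3\zeta^2S_v^2=c_0^3BL\Delta$ gives the required number of rounds. In this range $r_0$ is fixed, $\gamma_0\le2K/L$, and

$$H=\frac{\gamma_0c_0^3BL\Delta}{40000}\ge\frac{\nu c_0^3B\Delta}{20000}.$$

Thus (7) holds below a threshold independent of $\eta$. If $\gamma L\le1$, the threshold is also independent of $K$.

*Large steps, $\eta L>2$.* Use $f=\frac L2(y-\sqrt{2\Delta/L})^2$. Since $|1-\eta L|>1$, the squared gradient never falls below $2L\Delta$.

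(ii) Let $\nu_*=c_0/\sqrt{S_v\kappa}$ and $\bar\nu=c_0/\Gamma_v\ge\nu_*$. Put $\gamma_j=2^{j+1}\nu_*/L$ for $0\le j\le j_*$, where $j_*$ is the last index with $\gamma_j\le2K/L$. Define

$$\nu_j=\min\{2^j\nu_*,\bar\nu\},\qquad\Sigma=\sum_j(\nu_*/\nu_j)^3,\qquad\zeta_{(j)}^2=\zeta^2(\nu_*/\nu_j)^3/\Sigma.$$

The hypothesis gives

$$\Sigma\le\tfrac87+\big(1+\log(K/\bar\nu)\big)(\nu_*/\bar\nu)^3=O(1).$$

For each $j$, take the instance of Lemma 7 with base step $\gamma_j$, curvature $\nu_j/\gamma_j\le L/2$, heterogeneity scale $\zeta_{(j)}$ and gap $\Delta/(3(j_*+1))$. Add the small-step and large-step functions, each with gap $\Delta/3$ and no heterogeneity. Place all these blocks on disjoint coordinates. There are finitely many, so their conditions on $\varepsilon$ hold below a common threshold.

The sum is $L$-smooth and has gap at most $\Delta$. It has the required form because $\sum_j\zeta_{(j)}^2=\zeta^2$. The blocks evolve independently, and every step size is covered by one of them. The two extreme blocks are handled as in (i), and block $j$ has

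$$\nu_j^3\zeta_{(j)}^2S_v^2=c_0^3BL\Delta/\Sigma.$$

The full gradient is at least as large as its restriction to any block. ∎

*Proof of Corollaries 9 and 10:* For Corollary 9, take $v$ from Proposition 2(a). Either hypothesis gives $\kappa\ge1$ and $\Gamma_v=O(\tau\sqrt\kappa)$. Since $S_v\ge\tau^2/8$, Theorem 8 applies with $B=\Omega(\tau\sqrt\kappa)$. Corollary 5 with $q=1$ gives the matching upper bound.

For Corollary 10, the upper bounds follow from Corollary 5 and Proposition 2(b). With $v$ from Proposition 2(c), the stated ranges of $\kappa$ give $\Gamma_v=O(\sqrt{S_v\kappa})$. Hence $B=\Omega(\sqrt{S_v\kappa})$ in Theorem 8. ∎

*Proof of Corollary 11:* Let $\rho=\sqrt{1-p}$, and choose a zero-mean eigenvector $v$ with eigenvalue $\pm\rho$ and $\|v\|_1=1$. By the reduction in Section III-A, the warm-started run on $f_i=f+\zeta v_i\langle e,\cdot\rangle$ is the cold run with $\zeta$ replaced by $(\pm\rho)^{\tilde r}\zeta$. The sign can be absorbed in $e$.

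The hypothesis says that $\rho^{\tilde r}\kappa\ge C_2$. The quantity $B$ in Theorem 8 increases to infinity with $\kappa$, so we can choose $C_2$ to ensure $cB>C_1$. Only finitely many $\tilde r$ satisfy the hypothesis, and one threshold on $\varepsilon$ serves them all. ∎

## References

[1] I. Tyou, T. Murata, T. Fukami, Y. Takezawa, and K. Niwa, "A localized primal-dual method for centralized/decentralized federated learning robust to data heterogeneity," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 10, 2024.

[2] Y. Takezawa, K. Niwa, and M. Yamada, "Theoretical analysis of primal-dual algorithm for non-convex stochastic decentralized optimization," 2022, *arXiv:2205.11979*.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[4] Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, "Decentralized gradient tracking with local steps," 2023, *arXiv:2301.01313*.

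[5] S. A. Alghunaim, "Local exact-diffusion for decentralized optimization and learning," 2023, *arXiv:2302.00620*.

[6] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[7] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," 2026, *arXiv:2611.07958*.

[8] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," 2026, *arXiv:2610.35663*.

[9] K. Huang and S. Pu, "Distributed stochastic momentum tracking with local updates: Achieving optimal communication complexities," 2025, *arXiv:2510.24155*.

[10] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2011.

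[11] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[12] B. Woodworth et al., "Is local SGD better than minibatch SGD?," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[13] M. R. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2022.

[14] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[15] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., 2017.

[16] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, no. 4, 2006.
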